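\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\size}{\mathit{size}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Satisfiability over Concurrent Game Structures with Roles\\ and Pinwheel Scheduling in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent game structures with roles have polynomially many transitions per state, as a function of the number of agents, once the roles and their actions are fixed. We ask which \acro{atl} specifications have such models when the number of agents is left open and a coalition consists of ``$k$'' or ``all but $k$'' agents of each role. We show that satisfiability is decidable exactly when the polynomial has degree at most one. In every other case the valid formulas have no recursive axiomatization. If the number of actions is unrestricted, satisfiability is decidable.

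For two roles with two actions each we prove more. Given, for each outcome, how many agents of each role must be able to swing the vote to it, it is undecidable whether these demands can be met in all large populations. Equivalently, pinwheel scheduling in the plane is undecidable: no algorithm decides whether $\Z^2$ can be coloured so that every $w_i\times h_i$ window contains colour $i$. This holds for heights $h_i\le3$, while the case $h_i\le2$ is decidable.
\end{abstract}

\section{Introduction}

The strategic logic \acro{atl} \cite{AHK} has a complete axiomatization and a decidable satisfiability problem \cite{GvD}, even when the set of agents is not fixed in advance \cite{WLWW}. Its models, however, grow exponentially with the number of agents \cite{JD}. Pedersen, Dyrkolbotn, Ka\'zmierczak and Parmann \cite{PDKP} addressed this with \emph{concurrent game structures with roles} (\acro{rcgs}), in which a transition depends only on how many agents of each role choose each action. If role $j$ has $a_j$ actions and $n$ agents, a state has $\Theta(n^{d})$ transitions, where $d=\sum_j(a_j-1)$. With arbitrarily many roles the semantics is equivalent to the usual one. The polynomial bound needs the roles and actions to be fixed, so it is natural to ask what can be achieved under that restriction.

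We study this question for \acro{atl} with coalitions of ``$k$'' or ``all but $k$'' agents of each role, the number of agents being unspecified. Satisfiability is decidable if $d\le1$, and also if the actions are unrestricted (Theorem~\ref{thm:dec}). For every fixed choice of roles and actions with $d\ge2$ it is undecidable, and the logic cannot be recursively axiomatized (Theorem~\ref{thm:undec}).

Our main result is that, for two roles with two actions each, undecidability needs almost no logic. Suppose that a specification only lists, for each outcome, how many agents of each role must be able to swing the vote to that outcome. It is undecidable whether such a list can be met in all large populations (Theorem~\ref{thm:main}). This problem is the two-dimensional form of \emph{pinwheel scheduling} \cite{HMRTV}, whose one-dimensional form was recently shown to be $\mathsf{PSPACE}$-complete \cite{FKM}. It follows that some such lists can be met in all large populations, but not by any rule built from linear thresholds and congruences.

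Section~\ref{sec:sem} gives the semantics and Section~\ref{sec:sat} classifies satisfiability. Section~\ref{sec:pin} proves the main result, and Section~\ref{sec:concl} discusses related work and open cases.

\section{Role-based semantics with counting}
\label{sec:sem}

In this section we fix the structures and the language, and illustrate them with an example. We write $[a,b)$ for the set of integers $x$ with $a\le x<b$. Vectors are added and compared coordinatewise.

\begin{definition}
A \emph{signature} $\ba=(a_1,\dots,a_r)$ and a \emph{population} $\bn=(n_1,\dots,n_r)$ are tuples of positive integers, giving the numbers of actions and of agents in each of $r$ roles.
\begin{itemize}
\item For $\bk\in\Nat^r$, the set $\Delta(\bk)$ of \emph{profiles} consists of the tuples $v=(v_1,\dots,v_r)$ in which $v_j\in\Nat^{a_j}$ has sum $k_j$.
\item An \acro{rcgs} is a tuple $\langle Q,\Pi,\pi,\delta\rangle$ with a finite non-empty set $Q$ of states, a set $\Pi$ of propositions, a labelling $\pi:Q\to\wp(\Pi)$, and a transition function $\delta_q:\Delta(\bn)\to Q$ for each $q\in Q$.
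\item The \emph{dimension} of $\ba$ is $\sum_j(a_j-1)$.
\end{itemize}
\end{definition}

These are the structures of \cite{PDKP} in which the roles and their actions are the same in every state.

A \emph{term} is a tuple $t=(t_1,\dots,t_r)$ whose entries have the form $k$ or $\overline k$ (``all but $k$''), with $k\in\Nat$. Its size $t(\bn)\in\Nat^r$ has $j$-th entry $\min(k,n_j)$ or $\max(n_j-k,0)$, respectively. We write $0$ for the term $(0,\dots,0)$. The term $t$ \emph{forces} $X\subseteq Q$ at $q$ if there is $v\in\Delta(t(\bn))$ such that $\delta_q(v+w)\in X$ for all $w\in\Delta(\bn-t(\bn))$. Let $\pre_t(X)$ be the set of states at which $t$ forces $X$.

\begin{definition}
Formulas are those of \acro{atl} with terms in place of coalitions. The set $\|\phi\|$ of states satisfying $\phi$ is defined by the usual Boolean clauses and the following ones:
\begin{itemize}
\item $\|\catld t\bigcirc\phi\|=\pre_t\|\phi\|$;
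\item $\|\catld t\Box\phi\|$ is the greatest fixed point of $X\mapsto\|\phi\|\cap\pre_t(X)$;
\item $\|\catld t\phi\,\mathcal U\psi\|$ is the least fixed point of $X\mapsto\|\psi\|\cup(\|\phi\|\cap\pre_t(X))$.
\end{itemize}
A \emph{model} of $\phi$ is an \acro{rcgs} in which $\|\phi\|\neq\emptyset$. In a given signature, $\phi$ is \emph{satisfiable} if it has a model for some population. It is \emph{scalable} if it has a model for every population in which all $n_j$ are sufficiently large.
\end{definition}

\begin{example}[Sensor networks]
\label{ex:swing}
As in \cite{PDKP}, consider two kinds of sensors, each sending one bit, so that the signature is $(2,2)$. A controller counts the signals of each kind and issues at most one of the commands $p_1,\dots,p_m$. We require that any $k_i$ sensors of the first kind, together with any $l_i$ of the second, can bring about $p_i$ once they have heard the others:
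\[
\catld0\bigcirc\bigwedge_{i\ne i'}\neg(p_i\wedge p_{i'})\ \wedge\ \bigwedge_i\neg\catld{\overline{k_i},\overline{l_i}}\bigcirc\neg p_i .
\]
We call this formula the \emph{swing specification} of the list $(k_1,l_1),\dots,(k_m,l_m)$.

The list $(1,0),(1,1),(1,1)$ is scalable: issue $p_1$ if the first count is even, and otherwise let the parity of the second count choose between $p_2$ and $p_3$. If sensors had $m$ signals, every list without $(0,0)$ could be met by adding the signals modulo $m$. The difficulty comes from the bound on the actions.
\end{example}

\section{Satisfiability and the size of models}
\label{sec:sat}

In this section we show that the dimension determines whether satisfiability is decidable. We first bound the number of states independently of the population, by the familiar device of attending to eventualities in turn \cite{EH}.

\begin{lemma}
\label{lem:small}
If a formula with $\ell$ subformulas has a model, then it has one with the same signature and population and at most $\ell2^\ell$ states.
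\end{lemma}

\begin{proof}
The \emph{type} of a state is the set of subformulas true there. Let $e_1,\dots,e_g$ be the $\mathcal U$-subformulas and the negations of the $\Box$-subformulas. If there are none, keep one state of each type and redirect the transitions to these states.

Otherwise $\|e_i\|$ is the least fixed point of a monotone operator $F_i$. Whether $q\in F_i(X)$ depends only on $\delta_q^{-1}(X)$ and on the truth of smaller subformulas at $q$. The $i$-rank of a state is the stage at which it enters this fixed point, or $\infty$ if it never does. For each type $\theta$ that occurs, choose a state $q(\theta,i)$ of type $\theta$ with least $i$-rank, and call this the $i$-rank of $\theta$.

The new states are the pairs $(\theta,i)$, labelled like $q(\theta,i)$. Suppose a profile leads from $q(\theta,i)$ to a state of type $\theta'$. Then it leads from $(\theta,i)$ to $(\theta',i)$ if $\theta'$ has smaller $i$-rank than $\theta$, and to $(\theta',i+1)$ otherwise, with indices modulo $g$. Every infinite path thus visits every index.

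We show by induction that a subformula holds at a new state iff it belongs to its type. The atomic, Boolean and $\bigcirc$ cases are immediate. Let $X$ be the set of new states whose type makes $e_i$ true. It is a fixed point of $F_i$ in the new structure, so it contains the least one, $L$. The states of $X$ with index $i$ belong to $L$, by induction on the $i$-rank. Every state of $X\setminus L$ has a successor in $X\setminus L$, since otherwise it would belong to $F_i(L)=L$. Hence $X\neq L$ would give an infinite path avoiding the index $i$.
\end{proof}

\begin{theorem}
\label{thm:dec}
Satisfiability and scalability are decidable in every signature of dimension at most one. They are also decidable if only the number of roles is given and models may have any number of actions.
\end{theorem}

\begin{proof}
We show that the set of populations for which $\phi$ has a model is effectively definable in Presburger arithmetic. The \emph{table} of a state $q$ is the set of pairs $(t,X)$ such that $t$ occurs in $\phi$ and forces $X\subseteq Q$ at $q$. The truth of $\phi$ depends only on the labelling and the tables. By Lemma~\ref{lem:small} there are finitely many candidates for these. The functions $\delta_q$ can be chosen independently, so it suffices to define the populations for which one given table is realized.

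Roles with one action have no effect, so dimension zero is trivial. In dimension one, $\delta_q$ is a word in $Q^{n+1}$, where $n$ is the size of the role with two actions. For $n\ge k$, the entry $\overline k$ forces $X$ iff some $k+1$ consecutive letters lie in $X$. The entry $k$ forces $X$ iff the word lies in $Q^iX^*Q^{k-i}$ for some $i\le k$. Thus, apart from finitely many lengths, the words with a given table form a regular language. Its set of lengths is effectively ultimately periodic.

Now let the actions be unrestricted. Call a pair $(t,X)$ \emph{proper} if $t(\bn)\ne\bn$. Below, $I$ ranges over sets of proper pairs in the table, $\size(I)$ is the sum of their sizes $t(\bn)$, and $Z_I$ is the intersection of $Z$ with their sets $X$. We claim that the table is realized iff some $Z\subseteq Q$ satisfies the following conditions, which are Presburger conditions on $\bn$:
\begin{enumerate}
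\item if $t(\bn)=\bn$, then $(t,X)$ is in the table iff $X\cap Z\ne\emptyset$;
\item if $t(\bn)=0$ and $(t,X)$ is in the table, then $Z\subseteq X$;
\item if $\size(I)\le\bn$, then $Z_I\ne\emptyset$;
\item if $(t,X)$ is proper, $\size(I)\le t(\bn)$ and $Z_I\subseteq X$, then $(t,X)$ is in the table.
\end{enumerate}
For necessity, let $Z$ be the set of successors and note that disjoint coalitions can act simultaneously.

For sufficiency we adapt Pauly's construction \cite{Pauly}. Each agent votes for one pair or abstains, and also names a number modulo $|Q|!$. Let $I$ consist of the proper pairs $(t,X)$ in the table that get at least $t(\bn)_j$ votes from each role $j$. The sum of the numbers modulo $|Z_I|$ selects the successor from $Z_I$, which is non-empty by (3). A proper pair in the table is forced by voting for it. Against a coalition of size $t(\bn)\ne\bn$, the others can abstain and select any element of $Z_I$, so by (4) no other proper pair is forced. By (2) the set of successors is $Z$, and (1) covers the remaining pairs.
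\end{proof}

For the other direction we use tilings. A \emph{tile set} is a finite set $T$ with two relations, saying which tile may stand to the right of a tile and which may stand above it. Whether $T$ tiles the plane is $\Pi^0_1$-complete \cite{Berger}. If $T$ has a designated \emph{blank} tile, compatible with itself in both directions, it is undecidable whether $T$ has a \emph{finite tiling}, that is, a tiling of the plane with a finite, positive number of non-blank tiles \cite{Kari}.

\begin{theorem}
\label{thm:undec}
In every signature of dimension at least two, satisfiability and scalability are undecidable, and the formulas valid in all populations are not recursively enumerable. This holds for formulas with only unnested $\bigcirc$ operators, whose coalitions are empty or omit at most two agents.
\end{theorem}

\begin{proof}
Ignore roles with one action, and regard the actions of different roles as distinct. Choose two actions $\alpha,\beta$ so that every role has an action other than these. The \emph{position} of a profile is $\pos(v)=(v(\alpha),v(\beta))$. The set $\pos(\Delta(\bn))$ is a triangle or a rectangle, and is downward closed in $\Nat^2$.

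Given a tile set $T$, a \emph{colour} is a pair consisting of a vector of residues modulo $5$, indexed by the actions, and a tile. For $k\in\{1,2\}$ let $\Delta_{j,k}$ be the set of profiles of $k$ agents of role $j$ and no others. A set of colours is \emph{$(j,k)$-legal} if it equals
\[
\{(u+w\bmod5,\ f(\pos(w)))\mid w\in\Delta_{j,k}\}
\]
for some vector $u$ and some tiling $f$ of $\pos(\Delta_{j,k})$. It then has exactly $|\Delta_{j,k}|$ elements. Take a proposition $p_c$ for each colour $c$. Let $\Phi_T$ say that every successor has exactly one colour, and that
\[
\neg\catld{t_{j,k}}\bigcirc\bigvee_{c\in X}p_c
\]
for all $j,k$ and every set $X$ containing no $(j,k)$-legal set. Here $t_{j,k}$ omits $k$ agents of role $j$ and nobody else. By counting colours, $\Phi_T$ holds iff each $n_j\ge2$ and the colours of every \emph{window} $v+\Delta_{j,k}\subseteq\Delta(\bn)$ form a $(j,k)$-legal set. A tiling $f$ of $\pos(\Delta(\bn))$ gives such a colouring, namely $v\mapsto(v\bmod5,f(\pos(v)))$.

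Conversely, let $v\mapsto(\rho(v),\tau(v))$ be such a colouring, and write $e_\gamma$ for the unit vector of action $\gamma$. On a window $v+\Delta_{j,1}$ we have $\rho(v+e_\gamma)=u+e_{g(\gamma)}$ for a unique $u$ and a unique permutation $g$ of the actions of role $j$. In particular, the part of $\rho$ belonging to a role depends only on the votes of that role.

A window $v+\Delta_{j,2}$ is mapped bijectively onto some $u+\Delta_{j,2}$. Modulo $5$, the only translates of $\Delta_{j,1}$ inside $\Delta_{j,2}$ are the sets $e_\gamma+\Delta_{j,1}$. So the subwindow $v+e_\gamma+\Delta_{j,1}$ is mapped onto $u+e_{g(\gamma)}+\Delta_{j,1}$, for some permutation $g$. Intersecting two subwindows gives $\rho(v+e_\gamma+e_{\gamma'})=u+e_{g(\gamma)}+e_{g(\gamma')}$ for $\gamma\ne\gamma'$, and the case $\gamma=\gamma'$ follows by elimination. Hence all these subwindows have the same permutation. Moving one agent at a time, we see that all windows $v+\Delta_{j,1}$ do. Rename the actions so that it is the identity for each role.

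On every window $v+\Delta_{j,1}$ we now have $\tau(v+e_\gamma)=f(\pos(e_\gamma))$ for some tiling $f$. So $\tau$ is unchanged when an agent moves between actions other than $\alpha,\beta$, and therefore depends only on the position. Adjacent positions occur in a common window, so $\tau$ tiles $\pos(\Delta(\bn))$.

Finally, let $T$ have a blank tile. Let $T'$ consist of the triples $(\tau,\mu,\nu)\in T\times\{0,1,2\}^2$ in which $\tau$ is blank unless $\mu=\nu=1$. The first components must match as in $T$. We require $\mu$ to be constant vertically and non-decreasing to the right, and $\nu$ to be constant horizontally and non-decreasing upwards. Add to $\Phi_{T'}$ that the grand coalition can force a non-blank tile, can force $(\mu,\nu)=(0,0)$, and can force $(\mu,\nu)=(2,2)$.

In a model, the rectangle spanned by positions of the last two kinds lies in $\pos(\Delta(\bn))$, has a blank boundary, and contains every non-blank tile. So $T$ has a finite tiling. Conversely, a finite tiling gives models for all large populations. Both problems are thus undecidable. Satisfiability is recursively enumerable, so validity is not.
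\end{proof}

\section{Swing specifications and pinwheel scheduling}
\label{sec:pin}

The formulas of Theorem~\ref{thm:undec} use disjunctions of outcomes to list the permitted local patterns. A swing specification cannot do this. Each outcome has a single requirement, and outcomes interact only by excluding each other. In this section we show that scalability is undecidable nevertheless.

\begin{definition}
A \emph{planar pinwheel instance} is a finite list of \emph{tasks}, each with a \emph{shape} $(w,h)$ of positive integers, its width and height. A \emph{schedule} gives the tasks pairwise disjoint sets of cells of $\Z^2$, so that a task of shape $(w,h)$ has a cell in every translate of $[0,w)\times[0,h)$.
\end{definition}

Equivalently, in every \emph{strip} of $h$ consecutive rows, the $x$-coordinates of the task's cells are unbounded in both directions and have gaps of at most $w$.

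\begin{lemma}
\label{lem:swing}
In signature $(2,2)$, the swing specification of $(k_i,l_i)_{i\le m}$ is scalable iff the instance with shapes $(k_i+1,l_i+1)_{i\le m}$ has a schedule.
\end{lemma}

\begin{proof}
A complete profile is a cell of $[0,n_1+1)\times[0,n_2+1)$. In a large population, fixing the votes of all but $(k_i,l_i)$ agents leaves a window of shape $(k_i+1,l_i+1)$, and every such window arises in this way. So models correspond to schedules of this rectangle, and the claim follows by compactness.
\end{proof}

We first encode a tile set in a periodic \emph{board} of permitted places. We then construct tasks that force the board to appear. Three ideas in this reduction are used in one dimension by Fotakis et al.\ \cite{FKM}: a width acts as a period together with a bound on ascents, private primes identify residue classes, and test tasks put these classes in order.

\subsection{Tilings on a board}

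\begin{definition}
A \emph{board} consists of positive integers $\sigma$ and $s$, a finite set $S\subseteq\Z$, and positive divisors $d_1,\dots,d_m$ of $E=6\sigma$.
\begin{itemize}
\item A \emph{point} is a triple $(k,y,z)\in\Z^3$ with $z+\sigma y\equiv k\pmod E$. It has \emph{column} $k$, \emph{row} $y$, \emph{site} $(k,y)$, \emph{label} $z$ and \emph{level} $z+\sigma y$.
\item An \emph{$i$-walk} in a strip of two rows is a set of points $(k_0+nd_i,y_n,z_n)$, $n\in\Z$, in that strip, with all $z_n\in S$, whose level rises by at most $s$ from $n$ to $n+1$.
\item A \emph{solution} consists of $6m$ pairwise disjoint sets of points, six for each $i$, such that each set for $i$ meets every strip of two rows in an $i$-walk.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:board}
From a tile set $T$ with $|T|\ge2$ one can compute a board with $\min S\ge4E$ and $|S|<E/3$ such that:
\begin{enumerate}
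\item[(a)] every $i$-walk meets both rows of its strip, and no strip contains seven disjoint $i$-walks;
\item[(b)] if the board has a solution, then $T$ tiles the plane;
\item[(c)] if $T$ tiles the plane, then the board has a solution in which the number of points used at the site $(k,y)$ depends only on $k-\sigma y\bmod E$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Checks.} Number the $m=4|T|$ \emph{types} $(\tau,b,c)\in T\times\{0,1\}^2$ by $1,\dots,m$. Type $(\tau,b,c)$ will record whether $\tau$ stands at the positions congruent to $(b,c)$ modulo $2$. A \emph{check} is a set of participating types, each with a \emph{base row}, which is $0$ unless stated otherwise. For $u\in\Z$ and $b=u\bmod2$, \emph{phase} $u$ consists of the following checks, in this order:
\begin{enumerate}
\item the check $\{(\tau,b,c),(\tau',1-b,c)\}$, for each $c$ and each $\tau'$ that may not stand to the right of $\tau$;
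\item the checks $\{(\tau,b,0),(\tau',b,1)\}$ and $\{(\tau,b,1),(\tau',b,0)\}$, for each $\tau'$ that may not stand above $\tau$, where $(\tau,b,1)$ has base row $6$ in the second one;
\item the \emph{final} check $T\times\{b\}\times\{c\}$, for each $c$.
\end{enumerate}
Append empty checks to the even phases so that the number $J$ of checks in two consecutive phases is coprime to $6$. Concatenate the phases and number the checks by $j\in\Z$.

\emph{Tracks.} Choose distinct primes $r_1,\dots,r_m>20m$ and put
\[
\sigma=Jr_1\cdots r_m,\qquad d_i=\frac{E}{Jr_i},\qquad U=2(|T|+1)E,\qquad s=\frac92U .
\]
Then $\sigma$ is coprime to $6$ and $6\mid d_i$. The \emph{track} of type $i$ consists of the columns $td_i$, indexed by \emph{times} $t\in\Z$. Check $j$ is held in column $jE/J$, which is at time $jr_i$ on track $i$. No other column lies on two tracks.

Choose integer functions $y_i(t)$ and $o_i(t)\ge0$ of period $Jr_i$ that change by at most $1$ per step. At a check, $(y_i,o_i)$ is to be $(\text{base row},0)$ if $i$ participates, and $(1,20i)$ otherwise. This is possible since $r_i>20m$. Type $i$ \emph{owns} the sites $(td_i,y)$ with $y\equiv y_i(t)\pmod2$. For $v\in\Z$, the sites $(td_i,y_i(t)+6v)$ form its \emph{thread} $v$. A site of a thread is \emph{live} unless $t-1$ is the time of a final check in which $i$ participates.

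\emph{Labels.} To give a site $(k,y)$ a number $\kappa\le|T|$ of points in \emph{band} $\ell\ge-3$, we put into $S$ the $\kappa$ least integers $z\ge4E+(\ell+3)U$ with $z\equiv k-\sigma y\pmod E$. At time $t$, each live site of type $i$ gets one \emph{high} point in band $o_i(t)+3$ and one \emph{low} point in band $o_i(t)-3$. Each other site that it owns gets one point in band $o_i(t)$. These are the \emph{own points} of type $i$.

There is one exception. In the column of a check, the participants own the same sites and have the same live sites, and they share their own points. A live site gets one high point and two low points, or one high point and $|T|-1$ low points if the check is final. Their other sites get one point in band $0$ per participant.

This design has periods $(E,0)$ and $(0,6)$, and $(k,y)\mapsto k-\sigma y$ is a bijection from $(6\Z/E\Z)\times(\Z/6\Z)$ to $\Z/E\Z$. Hence, in the columns divisible by $6$, the points with labels in $S$ are exactly those described. The shift $(k,y,z)\mapsto(k+\sigma,y+1,z)$ shows that the other columns carry five more copies of the design. Every walk stays in one copy. Also $|S|\le4J\sum_ir_i<2\sigma=E/3$.

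\emph{Walks.} It suffices to study the first copy. For points in bands $\ell,\ell'$ in a strip of two rows, the difference of levels is within $|T|E+\sigma<U/2$ of $(\ell'-\ell)U$. So a step from band $\ell$ to band $\ell'$ is allowed iff $\ell'\le\ell+4$.

Among $m+1$ consecutive columns of an $i$-walk, two lie on the same track $i'$. Then $d_{i'}\mid nd_i$ for some $0<n<r_i$, which forces $i'=i$. So the walk follows track $i$, and uses own points outside the checks. At a check at time $t$, its two neighbouring points have bands within $4$ of $o_i(t)$, so its band is within $8$ of $o_i(t)$. All points of that column other than its own are at least $17$ bands from $o_i(t)$. Thus it uses own points throughout.

Since $y_i$ takes both parities, the walk meets both rows. Directly after a final check of type $i$ the strip offers it only one point, so one copy cannot contain two disjoint $i$-walks in the same strip. This proves (a).

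Between own points at consecutive times, the only forbidden step is from low to high. Live sites at consecutive times lie in a common strip iff they are on the same thread. By the proof of (a), a solution has one set of each type in each copy. In one copy, it therefore amounts to choosing for each type an own point at every site that it owns, so that all chosen points are distinct and no thread steps from low to high.

\emph{Tilings.} The live sites of a thread form \emph{segments}, each ending at a final check. Let the segment of thread $v$ of type $(\tau,b,c)$ that ends in phase $u$ stand for the statement ``$\tau$ is at $(u,2v+c)$''. It passes through phase $u-1$ and through the checks of kinds 1 and 2 in phase $u$. The pairs of participating segments that meet in checks of these two kinds are exactly the pairs of statements describing forbidden neighbours. The participating segments that meet in a final check stand for all the tiles at one position.

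In a solution, one of the segments meeting in a final check is high there, and so is high throughout. Two such segments cannot meet in a check of kind 1 or 2, where they would share the only high point. They therefore describe a tiling, which proves (b). Given a tiling, make the true segments high and the false ones low. There are enough points at every site. Doing the same in all six copies proves (c).
\end{proof}

\subsection{From a board to a list of tasks}

Fix a board from Lemma~\ref{lem:board}, and an integer $K$ with $S\subseteq[4E,K)$. From now on all labels lie in $[0,K)$. Those in $S$ are \emph{active}, and the others \emph{inactive}. A \emph{test} is one of the pairs $([c,c+E),1)$ with $0\le c\le K-E$, or one of $(H_2,2)$ and $(H_3,3)$, where
\[
H_2=\{z\in[0,E)\mid\lfloor z/\sigma\rfloor\equiv0\bmod 2\},\qquad
H_3=\{z\in[2E,3E)\mid\lfloor z/\sigma\rfloor\equiv0\bmod 3\}.
\]
For every test $(H,h)$, the sets $H,H+\sigma,\dots,H+(h-1)\sigma$ partition an interval of $E$ integers.

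Choose distinct primes $R,q_0,\dots,q_{K-1}\equiv1\pmod E$ so large that $\eta=1/R+\sum_z1/q_z$ satisfies
\begin{equation}
\label{eq:eta}
3E^2\eta<1\qquad\text{and}\qquad(6m+2K)\eta<1 .
\end{equation}
In particular, there are fewer than $R$ tests. Put $N=R\prod_zq_z$ and $D=ERN$. A \emph{sheet} is a residue class of columns modulo $N$. Each sheet has a representative $a$ divisible by $E$. Since $N\equiv1\pmod E$, the map
\begin{equation}
\label{eq:sheet}
(k,y,z)\mapsto(a+Nk,y,z)
\end{equation}
is a bijection from all points onto the points of the sheet. The sheet is \emph{clean} if $R\nmid a$. It is \emph{usable} if it is clean and $a\not\equiv1\pmod{q_z}$ for all $z$. The number $N'$ of usable sheets is at least $(1-\eta)N$.

Last, take a large integer $p\equiv-1\pmod E$ and put $P=p^3$. We identify the point $(k,y,z)$ with the cell $(x,y)$ given by
\begin{equation}
\label{eq:cell}
Ex=Pk+z+\sigma y .
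\end{equation}
Here $x$ is an integer because $P\equiv-1\pmod E$. In each row, the points with a given label form one class of $x$ modulo $P$, and these $K$ classes are distinct modulo $p$. The word ``column'' will always refer to $k$.

The instance has the following \emph{rigid} tasks, all of height $1$:
\begin{itemize}
\item[(R1)] $p-K$ tasks of width $p$;
\item[(R2)] $K(p^2-1)$ tasks of width $P$;
\item[(R3)] for active $z$, one task of width $Pq_z$; for inactive $z$, $q_z-1$ tasks of width $Pq_z$ and $R-1$ tasks of width $PRq_z$.
\end{itemize}
The other tasks are \emph{mobile}. Each has a \emph{step} $d$ and a \emph{slack} $s'$, and its width is $\lfloor(Pd+s')/E\rfloor$. By \eqref{eq:cell}, the gap from a point in column $k$ to one in column $k+d$ is at most this width iff the level rises by at most $s'$. The mobile tasks are:
\begin{itemize}
\item[(M1)] for each test $(H,h)$, one task of height $h$, step $R^2\prod_{z\in H}q_z$ and slack $1$;
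\item[(M2)] for each type $i$, $6N'$ \emph{walkers} of height $2$, step $Nd_i$ and slack $s$;
\item[(M3)] $f$ \emph{fillers} of height $1$, step $D$ and slack $K$.
\end{itemize}
The number of fillers is given by the following sums over tasks:
\begin{equation}
\label{eq:f}
f=RN\Big(K-\sum_{\text{(R3)}}\frac Pw\Big)-\sum_{\text{(M1),(M2)}}\frac D{dh}.
\end{equation}
It is an integer independent of $p$, and is chosen so that
\begin{equation}
\label{eq:density}
\sum_{\text{rigid}}\frac1w+\sum_{\text{mobile}}\frac E{Pdh}=1 .
\end{equation}

\begin{lemma}
\label{lem:complete}
If $T$ tiles the plane, then $f\ge0$ and the instance has a schedule.
\end{lemma}

\begin{proof}
The tasks (R1) and (R2) take all cells that are not points, each task taking one residue class in each row. The tasks (R3) for $z$ take the points with label $z$ in the columns $k\equiv1\pmod{q_z}$ if $z$ is active, and in the columns not divisible by $Rq_z$ if $z$ is inactive.

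Number the tests by distinct $g\in[0,R)$. Test $g$, say $(H,h)$, takes the points with labels in $H$ in the columns that are divisible by $\prod_{z\in H}q_z$ and congruent to $gR$ modulo $R^2$. In a strip of $h$ rows the possible levels of these points form an interval of $E$ integers, each occurring for one row and label. So each of these columns contains exactly one such point in the strip. The step is $1$ modulo $E$, so the level changes by $1$ or $1-E$, which is allowed.

On each usable sheet, place the solution from Lemma~\ref{lem:board}(c) by \eqref{eq:sheet}, and give its sets to walkers. The congruences on the columns ensure that all sets assigned so far are disjoint.

In a fixed row, $D$ consecutive columns contain $KRN$ points. A task (R3) takes $RNP/w$ of them, and a test takes $D/(dh)$. By Lemma~\ref{lem:board}(c) the walkers together take the same number in every row, which is therefore the sum of their numbers $D/(2d)$. So exactly $f$ points remain, and $f\ge0$. The number remaining at the site $(k,y)$ has period $D$ in $k$. In each row, we can thus give each filler one remaining point in every column of one class modulo $D$. Levels in one row differ by less than $K$, so the gaps of the fillers are allowed.
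\end{proof}

\subsection{From a schedule back to the board}

The converse rests on the following bound, which holds for every instance and at every place in a schedule.

\begin{lemma}
\label{lem:smooth}
Let $X$ and $Y$ be the sums of the widths and of the heights of the distinct shapes in an instance, and let $\varepsilon=1-\sum_i1/(w_ih_i)$, summing over all tasks. In any schedule, two cells of task $i$ in a strip of $h_i$ rows have $x$-coordinates differing by at least $w_i-2XY\varepsilon w_ih_i$.
\end{lemma}

\begin{proof}
For each distinct shape $(w,h)$ take the uniform probability distribution on $[0,w)\times[0,h)$. Let $\psi$ be the convolution of all of them. Write $\psi=\psi_i*u_i$, where $u_i$ is the distribution for task $i$ and $\psi_i$ is the convolution of the others. If task $i$ has the set of cells $C_i$, then $u_i*1_{C_i}=(1+g_i)/(w_ih_i)$, where $g_i\ge0$ counts its surplus cells in a window. The sets $C_i$ are disjoint, so
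\[
1\ \ge\ \sum_i\psi*1_{C_i}\ =\ 1-\varepsilon+\sum_i\frac{\psi_i*g_i}{w_ih_i}.
\]
Hence $\varepsilon\ge0$, and $\psi_i*g_i\le\varepsilon w_ih_i$ everywhere.

Suppose the two $x$-coordinates differ by $w_i-j$ with $j\ge1$. Then $j$ consecutive windows contain both cells, so $g_i\ge1$ on a horizontal segment of length $j$. The support of $\psi_i$ lies in $[0,X)\times[0,Y)$, which is covered by at most $2XY/j$ such segments. One of them has mass at least $j/(2XY)$. So $\psi_i*g_i\ge j/(2XY)$ somewhere, and $j\le2XY\varepsilon w_ih_i$.
\end{proof}

We return to our instance, assuming $f\ge0$. Constants in $O(\cdot)$ may depend on everything chosen before $p$, but not on $p$ or on the schedule. They are all computable, and hence so are the lower bounds on $p$ that we use.

Regard a task (R2) or (R3) of width $w$ as having step $Ew/P$ and slack $0$. For a task of step $d$ and a strip of its height, list the $x$-coordinates of its cells in order as $(x_n)_{n\in\Z}$. Its \emph{drift} is
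\[
\xi_n=E(x_n-x_0)-nPd .
\]
Each \emph{increment} $\xi_{n+1}-\xi_n$ is at most the slack.

\begin{lemma}
\label{lem:rigid}
For large $p$, all drifts in every schedule are $O(1)$. If there is a schedule, then there is one in which every rigid task occupies, in each row, exactly one residue class modulo its width.
\end{lemma}

\begin{proof}
The number of distinct shapes is bounded, so $X=O(P)$ and $Y=O(1)$. There are $O(1)$ mobile tasks, each of width $Pd/E+O(1)$, so \eqref{eq:density} gives $\varepsilon=O(P^{-2})$. By Lemma~\ref{lem:smooth}, the gaps of a task (R1) are at least $p-O(p/P)$, and hence equal to $p$. All other tasks are therefore confined to $K$ classes modulo $p$ in each row.

Their gaps are $w-O(1)$, so their increments have absolute value at most some $B=O(1)$. Heights are at most $3$, so a drift takes at most $3K$ values modulo $p$. Suppose $|\xi_n|\ge3KB$, with $|n|$ minimal. Between $0$ and $n$ the drift takes more than $3K$ values, all of absolute value at most $(3K+1)B$. For large $p$ these are distinct modulo $p$, a contradiction.

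The drift of a task (R2) or (R3) is non-increasing and bounded. So, in each row, its gaps far enough to the right all equal its width. Shift the schedule further and further to the left, and take a convergent subsequence. The limit is the required schedule.
\end{proof}

\begin{lemma}
\label{lem:sound}
For large $p$, if the instance has a schedule, then the board has a solution.
\end{lemma}

\begin{proof}
Take a schedule as in Lemma~\ref{lem:rigid}. We will often use that two integers of size $O(1)$ are equal if they are congruent modulo $P$.

In each row, the tasks (R1) and (R2) leave $K$ classes modulo $P$, which we call \emph{lanes}. By the Chinese remainder theorem, a task of width $Pq_z$ cannot share a lane with a task (R3) for another label. There are $K$ labels, so each lane contains all tasks (R3) for exactly one $z$. We call $z$ the label of the lane and of its cells. In this lane the mobile tasks avoid at least one class modulo $Pq_z$. If $z$ is inactive, they are confined to a single class modulo $PRq_z$.

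Consider a test $(H,h)$ of step $d$ in a strip of $h$ rows. Its increments are at most $1$, and are congruent to $-Pd\equiv1$ modulo $E$. If it visits the same lane at times $n$ and $n'$, then $EP$ divides $(n-n')Pd+\xi_n-\xi_{n'}$. Hence
\begin{equation}
\label{eq:lane}
\xi_n=\xi_{n'},\qquad n\equiv n'\pmod E,\qquad x_n-x_{n'}=(n-n')Pd/E .
\end{equation}
If the label $z$ of the lane is not in $H$, then $d$ is coprime to $q_z$. So \eqref{eq:lane} shows that there is a class of times modulo $q_z$ at which the lane is never visited. If moreover $z$ is inactive, then all visits occur in a single class of times modulo $q_z$.

\medskip\noindent\emph{Step 1: the order of the lanes in a row.}
Fix a row $y$ and a test $(H,1)$. By \eqref{eq:lane}, each visited lane has a well-defined drift and a \emph{turn} $n\bmod E$. Let $g$ be a residue modulo $E$. By the Chinese remainder theorem there is a time $n\equiv g\pmod E$ with the following property. Among the lanes with labels outside $H$, all those of turn $g$ are excluded at time $n$, and all those of turn $g+1$ are excluded at time $n+1$. The cells at these two times then have labels in $H$.

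Since $|H|=E$, each turn belongs to exactly one lane with label in $H$. Moreover, the difference between the drifts of two such lanes with consecutive turns occurs as an increment. These $E$ differences sum to zero, so one is $1-E$ and the others are $1$. The lanes with labels in $H$ thus have $E$ consecutive drifts.

Let $\beta(z)=Ex\bmod P$ for $x$ in the lane with label $z$. The map $\beta$ is injective, and we have shown that it sends each $[c,c+E)$ onto a set $I_c$ of $E$ consecutive residues. As $I_c$ and $I_{c+1}$ share $E-1$ elements, $I_{c+1}=I_c\pm1$. As $I_{c+2}\ne I_c$, the sign is a constant $\omega_y\in\{1,-1\}$. Now $I_c\setminus I_{c+1}=\{\beta(c)\}$ and $I_{c+1}\setminus I_c=\{\beta(c+E)\}$. Since $K\ge2E$, it follows that there is $t_y$ such that every cell of row $y$ with label $z$ satisfies
\begin{equation}
\label{eq:row}
Ex\equiv t_y+\omega_yz\pmod P .
\end{equation}

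For a cell of a mobile task with an inactive label $z$ in this row, the residue of $Ex-\omega_yz$ modulo $PR$ depends only on $z$. Suppose a test visits inactive labels $z,z'$ at times $n,n'$. Then $\xi_n-\xi_{n'}=\omega_y(z-z')$ by \eqref{eq:row}. Since $R\mid d$, the two residues agree. Each test $(H,1)$ visits all labels of $H$, and consecutive intervals $H$ share an inactive label. So all these residues agree, and we may choose $t_y$ so that
\begin{equation}
\label{eq:rowR}
Ex\equiv t_y+\omega_yz\pmod{PR}\quad\text{for cells of mobile tasks with inactive labels.}
\end{equation}

\medskip\noindent\emph{Step 2: the alignment of the rows.}
Let $h\in\{2,3\}$ and consider the test $(H_h,h)$ in any strip of $h$ rows. Call $n$ \emph{good} if the $E-1$ increments following it all equal $1$. The quantity $\xi_{n+E-1}-\xi_n$ is $E-1$ for good $n$ and at most $-1$ otherwise. It has mean zero because the drift is bounded. So the good $n$ have lower density at least $1/E$.

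The times $n$ such that one of the cells at times $n,\dots,n+E-1$ has an inactive label outside $H_h$ have upper density at most $3E\eta$. This is less than $1/E$ by \eqref{eq:eta}. Hence the test has $E$ cells with consecutive drifts and with labels in $H_h\cup S$.

By \eqref{eq:row}, the integer $\xi_n-\omega_yz$ has the same value $t'_y$ for all of these cells in row $y$. Their labels are thus distinct and differ by less than $E$, so they lie all in $H_h$ or all in $S$. Since $|S|<E/3\le E/h=|H_h|$, the total can reach $E$ only if every row contributes exactly the labels $H_h$. So the sets $t'_y+\omega_yH_h$ partition an interval, and $t'_y\equiv t_y-Ex_0\pmod{PR}$ by \eqref{eq:rowR}.

The set $H_h$ is symmetric about its midpoint $\mu_h$. These sets are therefore translates of $H_h$, with midpoints $t'_y+\omega_y\mu_h$. Reading the interval from the left, they must start at offsets $0,\sigma,\dots,(h-1)\sigma$. For distinct rows $y,y'$ of the strip we obtain
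\begin{equation}
\label{eq:align}
t_{y'}-t_y+(\omega_{y'}-\omega_y)\mu_h\in\{\pm\sigma,\dots,\pm(h-1)\sigma\}\pmod{PR}.
\end{equation}

For adjacent rows this holds with both $h=2$ and $h=3$. Since $2(\mu_3-\mu_2)=23\sigma>3\sigma$, subtraction gives $\omega_{y+1}=\omega_y$. Then \eqref{eq:align} gives $t_{y+1}-t_y\equiv\pm\sigma$ and $t_{y+2}\not\equiv t_y$, so this sign is constant too. After reflecting the axes if necessary and translating horizontally, we have $\omega_y=1$ and $t_y\equiv\sigma y\pmod{PR}$ for all $y$.

By \eqref{eq:row}, every cell of a mobile task is now a point in the sense of \eqref{eq:cell}, with the label of its lane. By \eqref{eq:rowR}, its label is active unless its column is divisible by $R$.

\medskip\noindent\emph{Step 3: a full sheet.}
Consider a walker of type $i$ in a strip of two rows. Its drift is bounded, so by \eqref{eq:cell} its columns are $k_0+nNd_i$ and its increments are the changes of level. It therefore lies in one sheet. If this sheet is clean, it is the image of an $i$-walk under \eqref{eq:sheet}.

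Fix one strip. In it, $E$ consecutive columns of a sheet contain $2K$ points, and every walker of the sheet uses at least one of them. So the $N/R$ sheets that are not clean hold at most $2K\eta N$ walkers. By \eqref{eq:eta}, the clean sheets hold at least
\[
6m(1-\eta)N-2K\eta N>(6m-1)N
\]
walkers. Some clean sheet thus holds at least $6m$, and by Lemma~\ref{lem:board}(a) it holds exactly six of each type. Each of these walkers meets both rows, so it lies in the same sheet in the two overlapping strips. By induction this holds in every strip. These walkers form a solution.
\end{proof}

The main result follows by combining the lemmas.

\begin{theorem}
\label{thm:main}
Whether a planar pinwheel instance has a schedule is $\Pi^0_1$-complete, even if all heights are at most $3$. It is decidable if all heights are at most $2$. Consequently, in signature $(2,2)$, scalability of swing specifications is $\Pi^0_1$-complete, even if all $l_i\le2$, and is decidable if all $l_i\le1$.
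\end{theorem}

\begin{proof}
Membership in $\Pi^0_1$ follows by compactness. Given $T$, we may assume $|T|\ge2$. Compute the board, the primes and $f$. If $f<0$, then $T$ does not tile the plane by Lemma~\ref{lem:complete}, and we output two tasks of shape $(1,1)$. Otherwise compute a sufficiently large $p$ and output the instance above. By Lemmas~\ref{lem:board}, \ref{lem:complete} and~\ref{lem:sound}, it has a schedule iff $T$ tiles the plane.

If all heights are at most $2$, a schedule of $\Z\times\{0,1\}$ extends to the plane with vertical period $2$. Whether this strip has a schedule is a question about cycles in a finite graph, whose vertices record the last $\max_i w_i$ pairs of cells. The statements about swing specifications follow from Lemma~\ref{lem:swing}.
\end{proof}

\begin{corollary}
\label{cor:pres}
Some scalable swing specification in signature $(2,2)$ is not met, for all large populations, by any outcome rule definable in Presburger arithmetic from the population and the vote counts. The corresponding pinwheel instance has a schedule, but no doubly periodic one.
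\end{corollary}

\begin{proof}
We argue as Wang did for tilings \cite{Wang}. That a given Presburger rule meets a given specification in all large populations is a Presburger sentence, and so can be decided. If every scalable swing specification had such a rule, scalability would be recursively enumerable, contrary to Theorem~\ref{thm:main}. A doubly periodic schedule would give such a rule.
\end{proof}

\begin{example}[Sensor networks, continued]
The controller of Example~\ref{ex:swing} uses parities, and those of \cite{PDKP} use thresholds. By Corollary~\ref{cor:pres}, some lists of requirements can be met in every large network, although no single finite combination of linear thresholds and congruences meets them in all large networks.
\end{example}

\section{Conclusions, related and future work}
\label{sec:concl}

We have determined for which signatures \acro{atl} with ``$k$'' and ``all but $k$'' coalitions is decidable when the population is left open. Fixing the roles and actions makes models small, but beyond dimension one it makes their existence undecidable. For two roles with two actions, scalability is undecidable already for swing specifications. The open population is essential: for a given signature and population, Lemma~\ref{lem:small} gives decidability.

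Anonymous versions of \acro{atl} were developed by Pedersen and Dyrkolbotn \cite{PD} and by De Masellis and Goranko \cite{DMG}. The latter give a model checking algorithm for systems with Presburger guards, and Corollary~\ref{cor:pres} shows that such guards do not suffice for constructing models of our specifications. For \acro{atl} with strategy contexts, Laroussinie and Markey \cite{LM} showed that bounding the actions turns an undecidable satisfiability problem into a decidable one. Here the bound has the opposite effect.

Pinwheel scheduling on the line is due to Holte et al.\ \cite{HMRTV}, who showed that every schedulable instance has a periodic schedule. Kleinberg and Mishra \cite{KM} proved $\mathsf{NP}$-hardness, also using private primes. The closest work to ours is the $\mathsf{PSPACE}$-completeness proof of Fotakis et al.\ \cite{FKM}, which likewise passes through a prescribed calendar of permitted slots. They find one long stretch on which a schedule behaves as intended, and repeat part of it by a finite-state argument. In the plane no patch of computable size can certify a tiling. We instead exclude defects everywhere (Lemma~\ref{lem:smooth}), align all rows by tests of heights $2$ and $3$, and find a sheet that is correct throughout the plane. We know of no earlier undecidability result for planar pinwheel scheduling.

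We have not determined the complexity of the decidable cases of Theorem~\ref{thm:dec}. Our reduction uses long, flat windows, so it does not settle planar pinwheel scheduling with squares. Nor does it settle swing specifications for one role with three actions, where the windows are triangles.

\end{document}
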